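\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Broadcast Guidance in Deviated Linear Cyclic Pursuit:\\ A Short Derivation from One Scalar Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the description, due to Segall and Bruckstein, of the emergent behavior of $n\ge 2$ agents in linear cyclic pursuit with a common deviation angle $\theta$, when a constant velocity signal is detected by a fixed subset of the agents. Solving the pursuit rule for the position of the target and going once around the ring reduces the problem to one scalar differential equation. For $|\theta|<\pi/n$ the agents approach a moving linear formation, whose spacing is found by counting leaders. For $|\theta|=\pi/n$ they approach circles of a common, possibly zero, radius about the points of that formation. The original statement needs three corrections: the sign of the offsets, the sense of rotation, and the radius, which in general depends on the signal. We prove the corrected statement and give examples showing that the corrections are necessary.
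\end{abstract}

\section{Introduction}

Consider $n\ge2$ point agents in the plane, with positions $p_1(t),\dots,p_n(t)$. Agent indices are read modulo $n$, so agent $0$ is agent $n$. The target of agent $i$ is agent $i+1$. In deviated linear cyclic pursuit, the velocity of an agent is the vector to its target turned through a fixed angle $\theta$:
\[
\dot p_i=R(\theta)(p_{i+1}-p_i),\qquad
R(\theta)=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix}.
\]
Segall and Bruckstein \cite{SB} studied the motion that emerges when some of the agents, the \emph{leaders}, add a broadcast signal to this velocity. This report gives a simpler derivation of their main result.

\subsection{Literature survey}

Without deviation or input, the agents gather at their initial centroid \cite{BCE,LBF}. Pavone and Frazzoli \cite{PF} found the critical angle $\pi/n$, which separates gathering from spiraling out and at which circular formations appear. Ren \cite{Ren} extended this picture to other interaction graphs. Writing positions as complex numbers and diagonalizing the circulant interaction matrix is a standard method for such systems; see Oggier and Bruckstein \cite{OB}. The characteristic equation below is likewise a familiar one for a ring. Its version for unequal gains underlies the work of Sinha and Ghose \cite{SG}.

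Segall and Bruckstein treated broadcast guidance for $\theta=0$ in \cite{SB0} and for $|\theta|\le\pi/n$ in \cite{SB}; see also their later article \cite{SB22}. All our comparisons and corrections refer to the arXiv report \cite{SB}. The derivation there diagonalizes a $2n\times2n$ Kronecker product and integrates the input mode by mode. It then uses separate computations to show that the offsets are collinear, that the radii are equal, and that the phases are evenly spaced. The general principle that constant biases in a consensus network produce a drift and a fixed distortion is also known \cite{XMG}.

Our tool, the reduction of a linear system to one equation of higher order, is classical. What we add is the observation that it suits the guided ring particularly well. The leaders enter the reduced equation only through their number, and the offsets appear as partial counts of leaders.

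\subsection{An overview of the results}

\subsubsection{Group dynamics with broadcast control}

Let $U_c$ be the broadcast velocity. Put $b_i=1$ if agent $i$ detects it and $b_i=0$ otherwise, and let $B=(b_1,\dots,b_n)^T$. As in \cite{SB}, we take $U_c$ and $B$ to be constant on the time interval considered, here $[0,\infty)$.

We identify $(x,y)^T$ with $x+jy$, where $j^2=-1$. Then $R(\theta)$ is multiplication by $e^{-j\theta}$, and the rule of movement is
\begin{equation}\label{rule}
\dot p_i=e^{-j\theta}(p_{i+1}-p_i)+b_iU_c,\qquad i=1,\dots,n.
\end{equation}
Let $p_c$ be the centroid of the initial positions and $n_l=\sum_{i=1}^n b_i$ the number of leaders. Put
\[
\beta=\frac{n_l}{n},\qquad \theta_c=\frac{\pi}{n},\qquad \omega=2\sin\frac{\pi}{n},\qquad \rho=e^{2\pi j/n}.
\]
For $0\le i\le n$ define the real numbers
\begin{equation}\label{sigma}
s_i=i\beta-(b_0+\dots+b_{i-1}),\qquad \sigma_i=s_i-\frac1n\sum_{m=1}^{n}s_m .
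\end{equation}
Since $s_0=s_n=0$, these may also be indexed modulo $n$. For any sequence $f_1,\dots,f_n$ we write $\hat f_k=\frac1n\sum_{i=1}^n f_i\rho^{-ik}$. The symbol $\hat p_k$ refers to the initial positions.

\subsubsection{The resulting emergent behavior}

\begin{thm}\label{main}
Let $n\ge2$, let $U_c$ and $B$ be constant, and let the agents obey \eqref{rule} from arbitrary initial positions. In (a) and (b), $o(1)$ denotes a term that tends to zero exponentially, together with its derivative, as $t\to\infty$.
\begin{itemize}
\item[(a)] If $|\theta|<\theta_c$, then
\[
\boxed{\,p_i(t)=p_c+\frac{n_l}{n}U_ct+\sigma_iR(-\theta)U_c+o(1)\,}
\]
Thus the agents line up along the direction $R(-\theta)U_c$ and travel with velocity $\frac{n_l}{n}U_c$.

\item[(b)] If $\theta=\varepsilon\theta_c$ with $\varepsilon=\pm1$, then
\[
\boxed{\,p_i(t)=p_c+\frac{n_l}{n}U_ct+\sigma_iR(-\theta)U_c+A\,e^{j\varepsilon(\omega t+2\pi i/n)}+o(1)\,}
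\]
where
\begin{equation}\label{A}
A=\hat p_\varepsilon+\frac{\hat b_\varepsilon U_c}{j\varepsilon\omega}.
\end{equation}
Thus the agents circle about collinear centers that travel with velocity $\frac{n_l}{n}U_c$. The radius $r=|A|\ge0$ and the angular speed $\omega$ are common to all agents, and consecutive phases differ by $2\pi/n$.

\item[(c)] If $\theta_c<|\theta|\le\pi$, the diameter of the group tends to infinity for all initial positions outside one complex affine hyperplane of $\mathbb C^n$.
\end{itemize}
If $B=\mathbf 1_n$, then every $\sigma_i$ is zero and $A=\hat p_\varepsilon$. In case (a) the agents then merge into one point moving with velocity $U_c$. In case (b) they become equally spaced on one circle, whose center moves with velocity $U_c$ and whose radius depends only on $n$, $\varepsilon$ and the initial positions.
\end{thm}

\begin{remark}\label{corr}
This is the result of \cite[Section 1.2.2 and Lemmas 2.1--2.4]{SB}, with three corrections.
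\begin{enumerate}
\item The offsets $\sigma_i$ in \cite{SB} have the wrong sign.
\item The orbit formulas in \cite{SB} describe the case $\theta=-\theta_c$. For $\theta=+\theta_c$ the rotation has the opposite sense.
\item The radius in \cite{SB} lacks the second term of \eqref{A}, so the assertion in Remark 1.2 there, that the radius is independent of $U_c$ and $B$, is false in general. Once this term is restored, the same offsets $\sigma_i$ serve in (a) and (b).
\end{enumerate}
Section \ref{examples} gives counterexamples to the uncorrected statement, and Appendix \ref{dictionary} matches the two sets of formulas.
\end{remark}

\subsection{Preliminaries}

We use two elementary facts.
\begin{itemize}
\item[(F1)] The average of $\rho^{ik}$ over $i=1,\dots,n$ is $1$ if $n$ divides $k$, and $0$ otherwise.
\item[(F2)] If a complex polynomial $Q$ of degree $n$ has distinct roots $\mu_0,\dots,\mu_{n-1}$, then every solution of $Q(d/dt)\,y=0$ on an interval has the form $y=\sum_k a_ke^{\mu_kt}$ with constants $a_k\in\mathbb C$ \cite[Chapter 3]{CL}.
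\end{itemize}

\section{Derivation of the Emergent Behavior}\label{derivation}

\subsection{The exact trajectories}

\begin{lem}\label{exact}
Let $W=e^{j\theta}U_c=R(-\theta)U_c$ and $\mu_k=e^{-j\theta}(\rho^k-1)$. For every $\theta$, the solution of \eqref{rule} is
\begin{equation}\label{sol}
p_i(t)=p_c+\beta U_ct+\sigma_iW+\sum_{k=1}^{n-1}a_k\rho^{ik}e^{\mu_kt},
\qquad a_k=\hat p_k+\frac{\hat b_kU_c}{\mu_k}.
\end{equation}
\end{lem}

\begin{proof}
Solutions of \eqref{rule} are smooth. Solving \eqref{rule} for the position of the target gives
\[
p_{i+1}=Lp_i-b_iW,\qquad\text{where } L=1+e^{j\theta}\frac{d}{dt}.
\]
Since $L$ leaves constants unchanged, iteration gives
\begin{equation}\label{chain}
p_i=L^ip_0-(b_0+\dots+b_{i-1})W,\qquad 0\le i\le n.
\end{equation}
At $i=n$ we are back at agent $0$, so
\begin{equation}\label{scalar}
\boxed{\,(L^n-1)\,p_0=n_lW\,}
\end{equation}
The action of $L$ on linear functions and on exponentials is
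\begin{equation}\label{action}
L^i(\beta U_ct)=\beta U_ct+i\beta W,\qquad L^ie^{\mu_kt}=\rho^{ik}e^{\mu_kt}.
\end{equation}
Hence $\beta U_ct$ is a particular solution of \eqref{scalar}. The characteristic equation $(1+e^{j\theta}\mu)^n=1$ has the $n$ distinct roots $\mu_0=0,\mu_1,\dots,\mu_{n-1}$. By (F2), $p_0=\beta U_ct+\sum_{k=0}^{n-1}a_ke^{\mu_kt}$ for some constants $a_k$. Substituting this in \eqref{chain} and using \eqref{action},
\[
p_i(t)=a_0+\beta U_ct+s_iW+\sum_{k=1}^{n-1}a_k\rho^{ik}e^{\mu_kt}.
\]

It remains to identify the constants, which we do at $t=0$ using (F1). Averaging over $i$ gives $p_c=a_0+\hat s_0W$, that is, $a_0+s_iW=p_c+\sigma_iW$. For $1\le k\le n-1$, averaging against $\rho^{-ik}$ gives $a_k=\hat p_k-\hat s_kW$. The same average of $s_{i+1}-s_i=\beta-b_i$ gives $(\rho^k-1)\hat s_k=-\hat b_k$, so $-\hat s_kW=\hat b_kU_c/\mu_k$.
\end{proof}

\subsection{Asymptotic behavior}

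\begin{proof}[Proof of Theorem \ref{main}]
For $1\le k\le n-1$,
\begin{equation}\label{mu}
\mu_k=2j\sin\frac{\pi k}{n}\;e^{j(\pi k/n-\theta)},\qquad
\operatorname{Re}\mu_k=-2\sin\frac{\pi k}{n}\,\sin\Big(\frac{\pi k}{n}-\theta\Big),
\end{equation}
and $\sin(\pi k/n)>0$. We read the index $k=-1$ as $k=n-1$.

(a) If $|\theta|<\pi/n$, every angle $\pi k/n-\theta$ lies in $(0,\pi)$. So every term of the sum in \eqref{sol} decays exponentially, as does its derivative.

(b) If $\theta=\varepsilon\pi/n$, the same holds for every $k$ except $k=\varepsilon$. For that index \eqref{mu} gives $\mu_\varepsilon=j\varepsilon\omega$. The surviving term is $a_\varepsilon e^{j\varepsilon(\omega t+2\pi i/n)}$, and $a_\varepsilon=A$.

(c) Let $\varepsilon$ be the sign of $\theta$. By \eqref{mu}, $\operatorname{Re}\mu_\varepsilon=\omega\sin(|\theta|-\pi/n)>0$. By \eqref{sol} and (F1), the average of $(p_i(t)-p_0(t))\rho^{-\varepsilon i}$ is $\hat\sigma_\varepsilon W+a_\varepsilon e^{\mu_\varepsilon t}$. Its modulus is at most the diameter of the group, and it tends to infinity unless $a_\varepsilon=0$. This last equation defines an affine hyperplane of initial positions.

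Finally, if $B=\mathbf 1_n$, then $s_i=0$ by \eqref{sigma} and $\hat b_\varepsilon=0$ by (F1).
\end{proof}

\begin{remark}
Formula \eqref{sol} is exact, and its proof applies on any time interval. For piecewise constant $U_c$ and $B$, the trajectories are obtained by restarting it at each switch.
\end{remark}

\section{Demonstration by Examples}\label{examples}

\subsection{Two agents, solved directly}

Let $n=2$, $B=(1,0)^T$ and $U_c\ne0$, and let both agents start at the origin. Then $p_1+p_2=U_ct$, and $d=p_1-p_2$ satisfies $\dot d=-2e^{-j\theta}d+U_c$. Hence, independently of Section \ref{derivation},
\[
p_1(t)=\tfrac12U_ct+\tfrac14e^{j\theta}U_c\Big(1-\exp\big(-2e^{-j\theta}t\big)\Big).
\]
\begin{itemize}
\item For $\theta=0$, the leader settles at $\frac14U_c$ ahead of the centroid. This agrees with \eqref{sigma}, which gives $\sigma_1=\frac14$. The formula of \cite{SB} gives $-\frac14$.
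\item For $\theta=\theta_c=\pi/2$, we get $p_1(t)=\frac12U_ct+\frac{j}{4}U_c(1-e^{2jt})$. The leader turns counterclockwise about its moving center, on a circle of radius $|U_c|/4$, in agreement with \eqref{A}. The orbits of \cite{SB} run clockwise, and their radius is zero for these initial positions. No choice of constant offsets removes this discrepancy.
\end{itemize}

\subsection{Five agents}

Take the parameters simulated in \cite{SB}: $n=5$, $B=(0,1,0,0,1)^T$ and $U_c=(2,3)^T$. Then $\beta=\frac25$, and \eqref{sigma} gives
\[
(s_1,\dots,s_5)=\tfrac15(-3,-1,-4,-2,0),\qquad
(\sigma_1,\dots,\sigma_5)=\tfrac15(-1,1,-2,0,2).
\]
Also $|\hat b_1|=\frac25\cos72^\circ$. If $\theta=\theta_c=36^\circ$ and all agents start at one point, the limiting radius is
\[
r=\frac{\sqrt{13}\,\cos72^\circ}{5\sin36^\circ}\approx0.379,
\]
whereas without the signal the agents would not move.

\section{Summary and discussion}

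For a constant signal and a fixed set of leaders, the whole group is governed by the scalar equation \eqref{scalar}. Each feature of the emergent behavior can be read from it and from \eqref{chain}.
\begin{itemize}
\item One trip around the ring counts the leaders, and this gives the velocity $\frac{n_l}{n}U_c$.
\item A partial trip counts some of the leaders. This gives real offsets $\sigma_i$, and hence the alignment along $R(-\theta)U_c$.
\item At $|\theta|=\theta_c$ one oscillating exponential survives. Passing to the next agent multiplies it by $\rho^{\pm1}$, which gives both the common radius and the even spacing.
\end{itemize}
The derivation needs no matrices, eigenvectors or convolution integrals, and a single formula covers all angles and all sets of leaders.

\appendix
\section{Correspondence with the original formulas}\label{dictionary}

This appendix is not used in the proof of Theorem \ref{main}.

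\subsection{Offsets}

Let $(Mf)_i=f_{i+1}-f_i$. Let $v_0,\dots,v_{n-1}$ be the orthonormal eigenvectors of $M$ used in \cite{SB}, with $v_0$ constant, and let $\lambda_k$ be the eigenvalues. The offsets defined there are
\[
\sigma^{\mathrm{SB}}=\sum_{k=1}^{n-1}\lambda_k^{-1}v_kv_k^*B .
\]
This vector has zero sum and satisfies $M\sigma^{\mathrm{SB}}=B-\beta\mathbf 1_n$. Our $\sigma$ has zero sum and satisfies $M\sigma=\beta\mathbf 1_n-B$. Their sum is therefore a constant vector with zero sum, so $\sigma=-\sigma^{\mathrm{SB}}$. The sign is lost in the proof of \cite[Lemma 2.4]{SB}, where $\int_0^te^{\mu\nu}d\nu$ is evaluated as $(1-e^{\mu t})/\mu$.

\subsection{Orbits}

For $\varepsilon=-1$, the rotating term in Theorem \ref{main}(b) has the real form used in \cite{SB},
\[
[\,r\sin(\omega t+\alpha_i),\ r\cos(\omega t+\alpha_i)\,]^T,\qquad
\alpha_i=\frac{2\pi i}{n}+\frac{\pi}{2}-\arg A .
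\]
For $\varepsilon=+1$, the sine and cosine change places and $\alpha_i=2\pi i/n+\arg A$. (If $A=0$, take $\arg A=0$.)

The constants $c_1,c_2$ of \cite[Lemma 2.2]{SB} satisfy $c_1+jc_2=\hat p_{-1}$. So the radius given there is that of the first term of \eqref{A}, for $\varepsilon=-1$. Since $|\hat b_{-1}|=|\hat b_1|$, the second term vanishes exactly when $\hat b_1U_c=0$. When $\hat b_1=0$ we have $v_1^*B=0$, and the modified offsets $\tilde\sigma=\sigma^{\mathrm{SB}}-\lambda_1^{-1}v_1v_1^*B$ used in \cite{SB} at the critical angle reduce to $-\sigma$.

\subsection{Velocities}

Differentiating Theorem \ref{main}(b) gives
\[
\dot p_i(t)=\frac{n_l}{n}U_c+\big(j\varepsilon\omega\,\hat p_\varepsilon+\hat b_\varepsilon U_c\big)\,e^{j\varepsilon(\omega t+2\pi i/n)}+o(1).
\]
The input-induced part is obtained by setting $\hat p_\varepsilon=0$. Its circular component has magnitude $|\hat b_1U_c|$. This is the quantity $r^V$ of \cite[Lemma 2.3]{SB}, because the constants there satisfy $c_1^V+jc_2^V=\hat b_{-1}U_c$. The term missing from the radius in \cite{SB} is thus present in the velocities computed there.

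\end{document}
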